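# A Short Analysis of Variance Reduction in Zeroth-Order Hard-Thresholding: One Norm for Gradient Error and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) hard-thresholding solves $\ell_0$ constrained problems from function values alone. Yuan, de Vazelhes, Gu and Xiong stated a convergence theorem for a family of such methods with gradient memory, $p$M-SZHT. We show that the theorem is false as printed, already for an isotropic quadratic, and we give a short, self-contained proof of a corrected version. The corrected inequality needs no additional assumption and holds for every step size, every memory rule in the family and every number of random directions. The proof measures gradient estimates by their largest coordinates, which reduces the memory to one scalar recursion. The same recursion gives linear convergence up to an explicit system error. The condition for that convergence involves the number of random directions, so we do not recover the original claim that this number is unrestricted.

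## 1 Introduction

Sparse learning often leads to the problem
$$\min_{\theta\in\mathbb R^d}\ \mathcal F(\theta)=\frac1n\sum_{i=1}^n f_i(\theta)\quad\text{s.t.}\quad\|\theta\|_0\le k.\tag{1}$$
A standard method follows each gradient step with the operator $\mathcal H_k$, which keeps $k$ coordinates of largest magnitude [4]. Variance-reduced versions were analyzed in [5, 6].

When only function values are available, gradients must be estimated by finite differences. De Vazelhes et al. [2] combined such estimates with $\mathcal H_k$ in the SZOHT algorithm. Yuan et al. [1] added the gradient memory of Hofmann et al. [8] and obtained $p$M-SZHT. Their main result, [1, Theorem 2], bounds the objective gap after one step. Its argument compares the memory with an auxiliary table of exact gradients, expands that table over all past iterates, and imports estimates from [2, 5, 10]. We know of no other treatment of this result. The later short analysis in [3] concerns a method without memory whose number of directions grows geometrically.

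This raises the question of whether $p$M-SZHT has a direct analysis. The printed statement cannot be proved, because it is false, but a corrected one has a short proof. Two observations are responsible. First, an iteration uses only $2k+k^*$ coordinates of its search direction, where $k^*$ is the target sparsity. Second, the system error in [1] already contains the gradients $\nabla f_i(\theta^*)$ at the target. There is therefore no need to compare the memory with exact gradients: it suffices to bound its size.

Our contributions are as follows.

1. **Correction of the statement.** One quadratic example exposes two independent errors in [1, Theorem 2] (Proposition 1).
2. **A direct proof.** One recursion gives both the corrected inequality and linear convergence (Theorem 2). We use no lemma from [1] or from the papers it relies on.
3. **General analysis.** The same argument recovers [1, Theorem 1] and gives a corrected form of [1, Theorem 3] (Theorems 1 and 3).

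The tools have known origins. Lemma 1 is due to Li et al. [5], its sharp form is in [6], and our counting step also appears in [7]. The Lyapunov argument follows [8, 9]. In Lemma 2, the splitting of a random direction follows Plan, Vershynin and Yudovina [11], and the use of Jensen's inequality for the largest coordinates is standard; see [12].

## 2 Preliminaries

Fix $1\le k^*<k\le d$, a step size $\eta>0$, and any $\theta^*$ with $\|\theta^*\|_0\le k^*$. Let $s=\min\{2k+k^*,d\}$. We write $\|x\|$ for the Euclidean norm and $x_I$ for $x$ with its coordinates outside $I$ set to zero. Our analysis uses the norm
$$|x|_s=\max_{|I|\le s}\|x_I\|\ \le\ \min\{\|x\|,\sqrt s\,\|x\|_\infty\}.$$
The assumptions are those of [1], and they are in force throughout.

**Assumption 1 (Restricted strong convexity, RSC).** There is $\rho^->0$ such that, whenever $\|\theta-\theta'\|_0\le s$,
$$\mathcal F(\theta)-\mathcal F(\theta')-\langle\nabla\mathcal F(\theta'),\theta-\theta'\rangle\ge\tfrac{\rho^-}2\|\theta-\theta'\|^2 .$$

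**Assumption 2 (Restricted strong smoothness, RSS).** Each $f_i$ is differentiable, and $\|\nabla f_i(\theta)-\nabla f_i(\theta')\|\le\rho^+\|\theta-\theta'\|$ whenever $\|\theta-\theta'\|_0\le s$.

Set
$$\kappa=\frac{\rho^+}{\rho^-},\qquad\alpha=1+\frac{2\sqrt{k^*}}{\sqrt{k-k^*}},\qquad\beta=\big(1+(\eta\rho^-)^2\big)\alpha,\qquad\xi=\sqrt s\,\|\nabla\mathcal F(\theta^*)\|_\infty,$$
and define the gap $G(\theta)=\mathcal F(\theta)-\mathcal F(\theta^*)-\langle\nabla\mathcal F(\theta^*),\theta-\theta^*\rangle$. For $k$-sparse $\theta$ and $x=\theta-\theta^*$, the assumptions and Cauchy–Schwarz give
$$\tfrac{\rho^-}2\|x\|^2\le G(\theta)\le\tfrac{\rho^+}2\|x\|^2,\qquad|\mathcal F(\theta)-\mathcal F(\theta^*)-G(\theta)|\le\xi\|x\|.\tag{2}$$
If $\theta^*$ solves (1), then $\nabla\mathcal F(\theta^*)=0$, since every coordinate line through $\theta^*$ is feasible. In that case $G$ is exactly the objective gap.

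Let $\ell$ be any constant such that, for all $k$-sparse $\theta$,
$$\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f_i(\theta^*)\|^2\le4\ell\,G(\theta).\tag{3}$$
This is not a further assumption: by RSS and (2), $\ell=\kappa\rho^+/2$ always works. If the $f_i$ are convex with $\rho^+$-Lipschitz gradients on $\mathbb R^d$, then $\ell=\rho^+/2$ works [13, Theorem 2.1.5].

### 2.1 ZO Estimate

The estimator of [2], with smoothing radius $\mu>0$, is
$$\hat\nabla f(\theta)=\frac d{q\mu}\sum_{j=1}^q\big(f(\theta+\mu u_j)-f(\theta)\big)u_j .$$
The $u_j$ are independent. Each is uniform on the unit sphere of a uniformly chosen set of $s_2$ coordinates. Let $\rho^+_{s_2}$ be an RSS constant at level $s_2$. Splitting an increment into $s$-sparse blocks shows that $\rho^+\sqrt{\lceil s_2/s\rceil}$ is one such constant. Put
$$b=\tfrac12\rho^+_{s_2}\sqrt d\,\mu,\qquad\tau=\frac dq\min\Big\{1,\frac{9s\log(ed/s)}{s_2+2}\Big\},\qquad\bar\varepsilon=2+2\tau,$$
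$$\sigma^2=\frac{16(s+\tau d)}n\sum_i\|\nabla f_i(\theta^*)\|_\infty^2+8\Big(1+\frac dq\Big)b^2 .$$

### 2.2 Revisit of $p$M-SZHT

**Algorithm 1 ($p$M-SZHT [1]).** Fix $0<p\le n$, a $k$-sparse $\theta^{(0)}$, and a square-integrable initial table $a^{(0)}_1,\dots,a^{(0)}_n$. For $r=0,1,\dots$:

1. Draw $J\subseteq[n]$ with $\mathbb P(j\in J)=p/n$ for every $j$. Set $a_j^{(r+1)}=\hat\nabla f_j(\theta^{(r)})$ for $j\in J$, and keep the other entries.
2. Draw $i$ uniformly from $[n]$, and set $g^{(r)}=\hat\nabla f_i(\theta^{(r)})-a_i^{(r+1)}+\frac1n\sum_ja_j^{(r+1)}$.
3. Set $\theta^{(r+1)}=\mathcal H_k(\theta^{(r)}-\eta g^{(r)})$.

All draws are independent. Theorem 2 of [1] asserts that
$$\mathbb E\mathcal F(\theta^{(r+1)})-\mathcal F(\theta^*)\le\gamma\,[\mathbb E\mathcal F(\theta^{(r)})-\mathcal F(\theta^*)]+2L_\mu+L_r,\tag{4}$$
where
$$\gamma=\frac{2\beta}{\rho^-}+48\eta^2\alpha\rho^+\varepsilon_{\mathcal I}-2\eta\alpha+1-\frac pn,\qquad\varepsilon_{\mathcal I}=\frac{2d}{q(s_2+2)}\Big(\frac{(s-1)(s_2-1)}{d-1}+3\Big)+2,$$
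$$L_\mu=C_1\mu^2+6\eta^2\alpha A_r,\qquad L_r=\xi\,\mathbb E\|\theta^{(r)}-\theta^*\|+C_2\,\mathbb E\|\nabla f_i(\theta^*)\|_\infty^2 .$$
Here $C_1$ and $C_2$ are explicit and do not depend on $\mu$. The term $A_r$, defined in the appendix of [1], is a weighted sum of ZO error bounds at earlier iterates. We need only the following consequence of its definition: for $n=1$,
$$A_1\le2(\varepsilon_{\mathcal I}+1)\|\nabla\mathcal F(\theta^{(0)})\|^2+O(\mu^2).$$

**Proposition 1** (Proof in Appendix D). *Fix $k\ge2$ and $t>0$. Take $n=p=q=k^*=1$, $s_2=d$, and*
$$\mathcal F(\theta)=\tfrac c2\|\theta-e_1\|^2,\qquad\theta^*=e_1,\qquad\theta^{(0)}=0,\qquad\eta=t/c .$$

*(i) For every large $d$, inequality (4) fails at $r=1$ when $c$ is large and $\mu$ is small. In fact $\gamma\to0$ as $c\to\infty$, while $\mathbb E\|\theta^{(r)}-\theta^*\|^2\ge4^r$.*

*(ii) For every $c>0$, inequality (4) fails at $r=1$ when $d$ is large and $\mu$ is small, even after its right side is multiplied by $\rho^+/2$.*

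The first failure comes from a factor $\rho^+/2$ that is lost in passing from distances to function values. The second comes from applying a bound for a fixed support, [2, Proposition 1], to a support that depends on the random directions. The norm $|\cdot|_s$ controls all supports at once.

## 3 General Analysis with Second Moments

We begin with a single step along an arbitrary random direction.

**Theorem 1** (Proof in Appendix B). *Let $\theta$ be $k$-sparse and $x=\theta-\theta^*$. Let $g$ be a square-integrable random vector with $\|\mathbb Eg-\nabla\mathcal F(\theta)\|\le b$. Put $\theta^+=\mathcal H_k(\theta-\eta g)$, and let $\mathcal I$ be the union of the supports of $\theta$, $\theta^+$ and $\theta^*$. Then $\|g_{\mathcal I}\|\le|g|_s$, and*
$$\mathbb E\|\theta^+-\theta^*\|^2\le\alpha\Big[(1-\eta\rho^-)\|x\|^2-2\eta\big(\mathcal F(\theta)-\mathcal F(\theta^*)\big)+2\eta b\|x\|+\eta^2\,\mathbb E\|g_{\mathcal I}\|^2\Big].$$

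**Remark 1.** We have
$$2\eta b\|x\|\le(\eta\rho^-)^2\|x\|^2+(b/\rho^-)^2.\tag{5}$$
Also $b^2\le\varepsilon_\mu\mu^2$, where $\varepsilon_\mu=(\rho^+_{s_2})^2sd$ is the bias constant of [2]. So Theorem 1 implies [1, Theorem 1] for directions with the same mean as $\hat\nabla\mathcal F(\theta)$, which is the case its proof treats.

## 4 Analysis of the $p$M-SZHT Framework

We first treat Algorithm 1, and then the variant whose table is refreshed once per epoch.

### 4.1 $p$M-SZHT

Write
$$D_r=\mathbb E\|\theta^{(r)}-\theta^*\|^2,\qquad G_r=\mathbb E\,G(\theta^{(r)}),\qquad M_r=\frac1n\sum_j\mathbb E|a_j^{(r)}|_s^2 .$$

**Theorem 2** (Proof in Appendix C). *Run Algorithm 1 with any $p$, $q$, $s_2$, $\mu$ and $k>k^*$.*

*(a) For every $\eta>0$,*
$$G_{r+1}\le\frac{\rho^+}2\big(\bar\gamma\,G_r+\bar L_r\big),\qquad\bar\gamma=\frac{2\beta}{\rho^-}+48\eta^2\alpha\ell\bar\varepsilon-2\eta\alpha,$$
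*where*
$$\bar L_r=\alpha\Big[(b/\rho^-)^2+2\eta\xi\,\mathbb E\|\theta^{(r)}-\theta^*\|+9\eta^2\sigma^2+6\eta^2M_r\Big].$$

*(b) If $\eta\le1/(56\bar\varepsilon\ell)$, then $\Phi_r=D_r+12\alpha\eta^2\frac npM_r$ satisfies*
$$\Phi_{r+1}\le\max\Big\{\alpha\Big(1-\frac{\eta\rho^-}2\Big),\,1-\frac p{2n}\Big\}\Phi_r+\mathcal E,\qquad\mathcal E=\alpha\Big[\frac{2\eta(\xi+b)^2}{\rho^-}+21\eta^2\sigma^2\Big].$$

**Remark 2 (Comparison with the printed theorem).** Part (a) is the corrected form of (4). It is written for the gap $G$, which (2) converts to the objective gap. The quantity $M_r$ takes the place of $A_r$, the error constants are recomputed, and the summand $1-p/n$ is not needed. The rate changes in three further ways, none of which can be omitted.

- *The factor $\rho^+/2$ is restored.* See Proposition 1(i).
- *$\bar\varepsilon$ replaces $\varepsilon_{\mathcal I}$.* See Proposition 1(ii). The two are equal for $s_2=1$, and $\bar\varepsilon\le9\log(ed/s)\,\varepsilon_{\mathcal I}$ for $s_2=d$. For intermediate $s_2$ the difference can be larger, and this reflects the estimator. If $q=1$ and $s_2\le s$, then $\mathbb E|\hat\nabla f|_s^2=d\|\nabla f\|^2$ for linear $f$.
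- *$\ell$ replaces $\rho^+$.* The argument in [1] uses (3) with $\ell=\rho^+$. Whenever that is valid, we may make the same choice. It does not follow from RSC and RSS, and part (a) can fail with it (Appendix D).

Part (a) alone does not give convergence, since it leaves the memory term uncontrolled, as (4) does. Part (b) controls it.

**Corollary 1.** *Suppose that*
$$\eta\le\frac1{56\bar\varepsilon\ell}\qquad\text{and}\qquad k\ge\Big(1+\frac{64}{(\eta\rho^-)^2}\Big)k^*.\tag{6}$$
*Then, with $\delta=\min\{\eta\rho^-/4,\ p/(2n)\}$,*
$$D_r\le(1-\delta)^r\Phi_0+\mathcal E/\delta,\qquad\mathbb E\mathcal F(\theta^{(r)})-\mathcal F(\theta^*)\le\tfrac{\rho^+}2D_r+\xi\sqrt{D_r}.$$

**Remark 3 (System error and complexity).** The error $\mathcal E/\delta$ does not depend on the iterates. It is $O(\mu^2)$ when all $\nabla f_i(\theta^*)$ vanish. Suppose that $q$ is large enough for $\tau\le1$; when $s_2=d$, it suffices that $q\ge9s\log(ed/s)$. Then (6) holds with $\eta=1/(224\ell)$ and $k$ of order $(\ell/\rho^-)^2k^*$. Accuracy $\epsilon$, up to the system error, is reached in $O\big((n/p+\ell/\rho^-)\log(\Phi_0/\epsilon)\big)$ iterations.

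**Remark 4 (Dependence on $q$).** Theorem 2 holds for every $q$, but (6) depends on $q$ through $\bar\varepsilon$. We do not prove the claim in [1, Remark 3] that $q$ has no bearing on whether the method converges. That claim rests on the positivity of
$$\Delta=4\alpha^2-4(48\varepsilon_{\mathcal I}\alpha\rho^++\rho^-)(1-p/n+2/\rho^-).$$
However, $\Delta\le4\alpha(\alpha-96\varepsilon_{\mathcal I}\kappa)$, which is negative whenever $k\ge2k^*$. Note also that for $n=1$ the memory cancels, and Algorithm 1 is SZOHT.

### 4.2 VR-SZHT

VR-SZHT [1] adapts SVRG [14]. An epoch starts from a $k$-sparse point $\theta^{(0)}=\tilde\theta$ and sets $a_j=\hat\nabla f_j(\tilde\theta)$ for all $j$. It then performs steps 2 and 3 of Algorithm 1 $m$ times with this table fixed. Reusing the snapshot estimates gives the conditional unbiasedness on which the analysis in [1] relies. The law of the output index is left unspecified in [1], so we specify it.

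**Theorem 3** (Proof in Appendix C). *Let $\eta>0$, and let $\omega>0$ satisfy $\omega\ge\alpha(1-\eta\rho^-/2)$. Put $\Omega=\sum_{t=0}^{m-1}\omega^t$. Output $\tilde\theta^+=\theta^{(t)}$, where $t\in\{0,\dots,m-1\}$ is drawn independently with probability $\omega^{m-1-t}/\Omega$. Then, given $\tilde\theta$,*
$$\Omega\alpha(2\eta-16\eta^2\bar\varepsilon\ell)\,\mathbb EG(\tilde\theta^+)\le\Big(\frac{2\omega^m}{\rho^-}+32\Omega\alpha\eta^2\bar\varepsilon\ell\Big)G(\tilde\theta)+\Omega\mathcal E .$$

The choice $\omega=\beta$ gives the counterpart of [1, Theorem 3]. Under (6) one may take $\omega=1$, which is uniform sampling. If moreover $\eta=1/(56\bar\varepsilon\ell)$ and $m\ge7/(\eta\rho^-)$, each epoch multiplies the gap by at most $\frac13+\frac7{6m\eta\rho^-}\le\frac12$, up to the system error.

## 5 Conclusion

The convergence inequality for $p$M-SZHT needs corrections for the scale of the objective, the randomness of the selected support, and the smoothness constant in (3). Once they are made, it follows from the triangle inequality in $|\cdot|_s$ and one recursion for the size of the memory. The same recursion proves linear convergence up to a system error. Whether memory can weaken the requirement on $q$ is not settled by this analysis.

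## Appendix A. Lemmas for Section 2

**Lemma 1.** *For every $v\in\mathbb R^d$ and every way of breaking ties, $\|\mathcal H_k(v)-\theta^*\|^2\le\alpha\|v-\theta^*\|^2$.*

*Proof.* Let $K$ be the set of $k$ retained coordinates. Put $A=\operatorname{supp}\theta^*\setminus K$, $B=K\setminus\operatorname{supp}\theta^*$, $y=v-\theta^*$ and $h=\sqrt{k^*/k}$. Since $|A|\le k^*$ and $|B|\ge k-k^*+|A|$, we have $|A|\le h^2|B|$. No entry of $v$ on $A$ exceeds one on $B$ in magnitude, so $\|v_A\|\le h\|v_B\|=h\|y_B\|$.

The vector $\mathcal H_k(v)-\theta^*$ equals $y$ on $K$, equals $y-v$ on $A$, and vanishes elsewhere. Hence
$$\|\mathcal H_k(v)-\theta^*\|^2-\|y\|^2\le\|y_A-v_A\|^2-\|y_A\|^2\le h^2\|y_B\|^2+2h\|y_A\|\|y_B\|\le(h^2+h)\|y\|^2 .$$
Finally, $h^2+h\le2h\le\alpha-1$. ∎

**Lemma 2.** *For $k$-sparse $\theta$ and every $i$, we have $\|\mathbb E\hat\nabla f_i(\theta)-\nabla f_i(\theta)\|\le b$. Moreover,*
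$$V(\theta):=\frac1n\sum_i\mathbb E|\hat\nabla f_i(\theta)|_s^2\le\tfrac{16}3\bar\varepsilon\ell\,G(\theta)+\sigma^2 .$$

*Proof.* Fix $i$, and put $v=\nabla f_i(\theta)$ and $v^*=\nabla f_i(\theta^*)$. By RSS, $\hat\nabla f_i(\theta)=X+R$, where
$$X=\frac dq\sum_j\langle v,u_j\rangle u_j,\qquad R=\frac dq\sum_j\varphi(u_j)u_j,\qquad|\varphi|\le\tfrac12\rho^+_{s_2}\mu=\frac b{\sqrt d}.$$
By symmetry $\mathbb Euu^\top=\mathrm{Id}/d$, so $\mathbb EX=v$. For a unit vector $y$, we have $\langle y,\mathbb ER\rangle\le\sqrt d\,b\,\mathbb E|\langle y,u\rangle|\le b$. This proves the first assertion. Independence then gives $\mathbb E\|R\|^2\le(1+d/q)b^2$.

We show below that
$$\mathbb E|X-v|_s^2\le\tau\|v\|^2.\tag{7}$$
Given (7), Minkowski's inequality yields
$$\begin{aligned}\big(\mathbb E|\hat\nabla f_i(\theta)|_s^2\big)^{1/2}&\le|v|_s+\sqrt\tau\|v\|+b\sqrt{1+d/q}\\&\le(1+\sqrt\tau)\|v-v^*\|+(\sqrt s+\sqrt{\tau d})\|v^*\|_\infty+b\sqrt{1+d/q}.\end{aligned}$$
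Square using $(x+y+z)^2\le\frac43x^2+8y^2+8z^2$, average over $i$, and apply (3). This proves the second assertion.

*Proof of (7).* Independence gives $\mathbb E\|X-v\|^2\le\frac dq\|v\|^2$, which settles the case $\tau=d/q$. Otherwise $s_2+2>9s\log(ed/s)$. This forces $s_2\ge2$ and $s<d$, so $s=2k+k^*\ge5$.

We use the classical moments of a uniform point $z$ on the unit sphere of $\mathbb R^N$:
$$\mathbb Ez_1^{2j}=\frac{(2j-1)!!}{N(N+2)\cdots(N+2j-2)}.$$
They are at most those of a Gaussian of variance $1/N$, so $\mathbb Ee^{\langle y,z\rangle}\le e^{\|y\|^2/(2N)}$.

Given the support $S$ of a direction $u$, choose a unit vector $w$ supported in $S$ with $v_S=\|v_S\|w$. Write $u=tw+\sqrt{1-t^2}\,z$. Then $t$ is independent of $S$, with $\mathbb Et^2=1/s_2$ and $\mathbb Et^4=3/(s_2(s_2+2))$. Given $(S,t)$, the vector $z$ is uniform on the unit sphere of a subspace of dimension $s_2-1$. Thus $X=Y+Z$, where
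$$Y=\frac dq\sum_jt_j^2\,v_{S_j},\qquad Z=\frac dq\sum_j\lambda_jz_j,\qquad\lambda_j=\|v_{S_j}\|\,t_j\sqrt{1-t_j^2}.$$
Put
$$\nu=\frac{d\|v\|^2}{q(s_2+2)},\qquad W=\frac{d^2}{q^2(s_2-1)}\sum_j\lambda_j^2 .$$
Each coordinate lies in $S$ with probability $s_2/d$, so the two moments of $t$ give
$$\mathbb EY=v,\qquad\mathbb E\|Y-v\|^2\le3\nu,\qquad\mathbb EW=\nu .$$

Let $\mathbb E'$ denote expectation given all $(S_j,t_j)$. We may assume $W>0$, since otherwise $Z=0$. Every coordinate of $Z$ satisfies $\mathbb E'e^{yZ_l}\le e^{y^2W/2}$ for all real $y$. Averaging over $y\sim N(0,1/(2W))$ gives $\mathbb E'e^{Z_l^2/(4W)}\le\sqrt2$. Now apply Jensen's inequality to $\mathbb E'$ and to the mean over the $s$ largest coordinates:
$$\exp\frac{\mathbb E'|Z|_s^2}{4sW}\le\frac1s\sum_{l=1}^d\mathbb E'e^{Z_l^2/(4W)}\le\frac{ed}s .$$
Hence $\mathbb E|Z|_s^2\le4\nu s\log(ed/s)$. Since $3\le s\log(ed/s)$, Minkowski's inequality gives $\mathbb E|X-v|_s^2\le9\nu s\log(ed/s)$, which is (7). ∎

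## Appendix B. Proof of Section 3

*Proof of Theorem 1.* Since $|\mathcal I|\le s$, we have $\|g_{\mathcal I}\|\le|g|_s$.

Zeroing the coordinates of $\theta-\eta g$ outside $\mathcal I$ changes no retained entry and enlarges no other entry. So $\theta^+$ is also a hard-thresholding of $\theta-\eta g_{\mathcal I}$. As $x$ is supported in $\mathcal I$, Lemma 1 gives
$$\|\theta^+-\theta^*\|^2\le\alpha\|x-\eta g_{\mathcal I}\|^2=\alpha\big(\|x\|^2-2\eta\langle x,g\rangle+\eta^2\|g_{\mathcal I}\|^2\big).$$
Take expectations. By the hypothesis on $\mathbb Eg$ and RSC,
$$\langle x,\mathbb Eg\rangle\ge\langle x,\nabla\mathcal F(\theta)\rangle-b\|x\|\ge\mathcal F(\theta)-\mathcal F(\theta^*)+\tfrac{\rho^-}2\|x\|^2-b\|x\|.$$
Substituting this proves the theorem. ∎

## Appendix C. Proof of Section 4

*Proof of Theorem 2.* Put $x_r=\theta^{(r)}-\theta^*$, $V_r=\mathbb EV(\theta^{(r)})$ and $\pi=p/n$. Each table entry is refreshed with probability $\pi$, so
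$$M_{r+1}=(1-\pi)M_r+\pi V_r.\tag{8}$$
The direction $g^{(r)}$ is a sum of three vectors. The triangle inequality and the convexity of $|\cdot|_s^2$ give
$$\mathbb E|g^{(r)}|_s^2\le3V_r+6M_{r+1}\le9V_r+6M_r.\tag{9}$$
The two memory terms of $g^{(r)}$ cancel on averaging over $i$. By Lemma 2, Theorem 1 therefore applies conditionally on the past. Together with (2), it gives
$$D_{r+1}\le\alpha\Big[(1-\eta\rho^-)D_r-2\eta G_r+2\eta(\xi+b)\,\mathbb E\|x_r\|+\eta^2\,\mathbb E|g^{(r)}|_s^2\Big].\tag{10}$$

(a) Lemma 2 gives $9V_r\le48\bar\varepsilon\ell G_r+9\sigma^2$. Inserting this, (9) and (5) into (10), we get
$$D_{r+1}\le\beta D_r+(48\eta^2\alpha\ell\bar\varepsilon-2\eta\alpha)G_r+\bar L_r .$$
By (2), $G_{r+1}\le\frac{\rho^+}2D_{r+1}$ and $D_r\le\frac2{\rho^-}G_r$. This proves (a).

(b) Since $2(\xi+b)\|x_r\|\le\frac{\rho^-}2\|x_r\|^2+\frac2{\rho^-}(\xi+b)^2$, inequality (10) gives, for every $\eta>0$,
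$$D_{r+1}\le\alpha\Big[\Big(1-\frac{\eta\rho^-}2\Big)D_r-2\eta G_r+\frac{2\eta(\xi+b)^2}{\rho^-}+\eta^2\,\mathbb E|g^{(r)}|_s^2\Big].\tag{11}$$
Insert (9), and add $12\alpha\eta^2/\pi$ times (8):
$$\Phi_{r+1}\le\alpha\Big(1-\frac{\eta\rho^-}2\Big)D_r+\Big(1-\frac\pi2\Big)\frac{12\alpha\eta^2}\pi M_r+\alpha\Big[21\eta^2V_r-2\eta G_r+\frac{2\eta(\xi+b)^2}{\rho^-}\Big].$$
By Lemma 2 and the bound on $\eta$,
$$21\eta^2V_r\le112\eta^2\bar\varepsilon\ell G_r+21\eta^2\sigma^2\le2\eta G_r+21\eta^2\sigma^2 .$$
So the last term in the bound on $\Phi_{r+1}$ is at most $\mathcal E$. ∎

*Proof of Corollary 1.* Condition (6) gives $1\le\alpha\le1+\eta\rho^-/4$. Hence $\alpha(1-\eta\rho^-/2)\le\alpha-\eta\rho^-/2\le1-\eta\rho^-/4$. Iterate Theorem 2(b), and use $D_r\le\Phi_r$ and (2). ∎

*Proof of Theorem 3.* The table is fixed at the snapshot, so the first inequality of (9) becomes $\mathbb E|g^{(t)}|_s^2\le3V_t+6V_0$. The derivation of (11) is unchanged. With Lemma 2, it gives
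$$D_{t+1}+\alpha(2\eta-16\eta^2\bar\varepsilon\ell)G_t\le\omega D_t+32\alpha\eta^2\bar\varepsilon\ell G_0+\mathcal E .$$
Multiply by $\omega^{m-1-t}$ and sum over $0\le t<m$. The distances telescope, and we conclude with $D_m\ge0$ and $D_0\le2G_0/\rho^-$. ∎

## Appendix D. Counterexamples

*Proof of Proposition 1.* Here $\rho^-=\rho^+=c$. The memory cancels, so with $x_r=\theta^{(r)}-e_1$,
$$g^{(r)}=cd\,\big(\langle x_r,u\rangle+\mu/2\big)u .$$
Let $w_d=d\,\mathbb E\|u\|_\infty^2$. By polar decomposition, $w_d$ is the expected largest squared coordinate of a standard Gaussian vector in $\mathbb R^d$, so $w_d\to\infty$. Symmetry under permutations and sign changes gives $\mathbb E[\|u\|_\infty^2u]=0$ and $\mathbb E[\|u\|_\infty^2uu^\top]=w_d\,\mathrm{Id}/d^2$. Therefore
$$\eta^2\,\mathbb E\|g^{(r)}\|_\infty^2\ge t^2w_dD_r .$$

Hard-thresholding preserves the $\ell_\infty$ norm, so
$$\eta\|g^{(r)}\|_\infty\le\|\theta^{(r+1)}\|_\infty+\|\theta^{(r)}\|_\infty\le\|x_{r+1}\|+\|x_r\|+2 .$$
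Taking $L^2$ norms gives $t\sqrt{w_dD_r}\le\sqrt{D_{r+1}}+\sqrt{D_r}+2$. Take $d$ so large that $t\sqrt{w_d}\ge5$, and put $h_d=(t\sqrt{w_d}-3)^2\ge4$. Since $D_0=1$, induction gives
$$D_{r+1}\ge h_dD_r\ge1\qquad\text{for all }r,\ c\text{ and }\mu .$$

Now consider (4) at $r=1$. Its left side is $\frac c2D_2\ge\frac c2h_dD_1$. On its right side, $L_1=0$, $\varepsilon_{\mathcal I}\le2s+6$, and
$$\gamma=\frac\alpha c\big(2+2t^2+48t^2\varepsilon_{\mathcal I}-2t\big),\qquad2L_\mu\le24\alpha t^2(\varepsilon_{\mathcal I}+1)+O(\mu^2).$$
For $\mu$ small in terms of $c$ and $d$, the right side is thus at most $CD_1$, where $C$ depends only on $k$ and $t$.

So (4) forces $ch_d\le2C$, which fails for large $c$. This proves (i). With the extra factor $\rho^+/2=c/2$, it forces $h_d\le C$. For fixed $c$, both conditions fail for large $d$, which proves (ii). ∎

**The constant $\ell$ cannot be replaced by $\rho^+$ in Theorem 2(a).** Take $d=k=n=2$, $k^*=s_2=q=\eta=1$, $\theta^*=0$, $\theta^{(0)}=e_1$, and a zero initial table. For $\Lambda\ge1$, let
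$$f_{1,2}(\theta)=\tfrac12(\theta_1^2+\Lambda\theta_2^2)\pm\Lambda\theta_1\theta_2 .$$
The assumptions hold with $\rho^-=1$ and $\rho^+=2\Lambda$, and $\mathcal H_k$ is the identity. The second coordinate of $\hat\nabla f_i(e_1)$ is $0$ with probability $\frac12$, and is $\pm2\Lambda+\Lambda\mu u_2$ otherwise. Given $i$ and the table, its variance is at least $\Lambda^2$, so $G_1\ge\Lambda^3/2$. With $\rho^+$ in place of $\ell$ and $\mu$ small, part (a) would give $G_1=O(\Lambda^2)$, which is false for large $\Lambda$.
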